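\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\E}{\mathbf E}

\begin{document}

\title[Exact Berry--Esseen rates for discrete data]{Exact Berry--Esseen rates for self-normalized sums of discrete data in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be the vector of component-wise self-normalized sums of an $n\times p$ array of independent copies of a fixed random variable $X$ with mean $0$, variance $1$ and finite fourth moment. We ask how far the near $n^{-1/2}$ rate of Das for the Gaussian approximation of $T_n$ can be improved when $X$ may be discrete. Suppose that $\E X^3=0$ and that $X$ is lattice or symmetric, but not two-valued. Then the error over hyper-rectangles is $O(n^{-1/2})$, with no logarithmic factor, if and only if $\log p=O(n^{1/4})$. If such an $X$ is lattice with span $h$ and $\E X^4\log(1+|X|)<\infty$, we find the asymptotically exact error for the largest component whenever $p\to\infty$ and $\log p=o(n^{1/2})$. Its order is
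$$n^{-1/2}(\log p)^{(1+\gamma)/2}p^{-\gamma}+n^{-1}(\log p)^2,\qquad \gamma=\pi^2(\E X^4-1)/h^2 .$$
Thus the error first \emph{decreases} polynomially with the dimension, until it is nearly $n^{-1}$. For normalized sums of the same data it is at least of order $(\log p/n)^{1/2}$. An example shows that the improvement can fail for a non-lattice three-point law. We also treat Student's $t$ statistic and, when $\log p=o(n^{1/3})$, the largest absolute component for skewed data.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X_{ij}$, $1\le i\le n$, $1\le j\le p$, be independent copies of a random variable $X$ whose law does not depend on $n$ or $p$. Throughout, $p\ge3$, $\ell=\log p$ and
$$\E X=0,\qquad \E X^2=1,\qquad \mu_3=\E X^3,\qquad \mu_4=\E X^4<\infty .$$
The normalized sum $U_n$ and the self-normalized sum $T_n$ are the vectors with components
$$U_{nj}=\frac{\sum_{i=1}^nX_{ij}}{\sqrt n}\qquad\text{and}\qquad T_{nj}=\frac{\sum_{i=1}^nX_{ij}}{\big(\sum_{i=1}^nX_{ij}^2\big)^{1/2}},$$
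where $0/0=0$. For a standard Gaussian vector $Z$ in $\R^p$ and a class of sets $\A$, put
$$\tau_{n,\A}=\sup_{A\in\A}\big|\PP(T_n\in A)-\PP(Z\in A)\big|,$$
and let $\rho_{n,\A}$ be the same quantity for $U_n$. We use three classes:
\begin{itemize}
\item $\A^{max}=\{(-\infty,t]^p:t\in\R\}$, which corresponds to the largest component;
\item $\A^{abs}=\{[-t,t]^p:t\ge0\}$, which corresponds to the largest absolute component;
\item $\A^{re}$, the class of all products of closed, possibly unbounded, intervals.
\end{itemize}

For $U_n$, approximation over $\A^{re}$ with exponentially large $p$ is usually proved under exponential moments; see \cite{CCK,FK}. Das \cite{D} showed that polynomial moments suffice for $T_n$. Under three moments he obtained $\tau_{n,\A^{re}}=O\big((\log pn)^{3/2}n^{-1/2}\big)$, and he showed that skewness makes this essentially sharp. Under four moments and $\mu_3=0$ he proved that $\tau_{n,\A^{re}}\to0$ if $\ell=o(n^{1/2})$ \cite[Theorem 3]{D}. These results allow discrete data. Dependent components were later treated in \cite{CTUK}, and worst-case rates over moment classes were found in \cite{SZ}.

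Faster rates are known for smooth data. If $\mu_3=0$ and $(X,X^2)$ satisfies Cram\'er's condition, then $\tau_{n,\A^{re}}\le C\ell^2/n$ \cite[Theorem 2.1(ii)]{D26}. That paper also gives lower bounds, with laws that vary with $n$ in the symmetric case. Expansions for maxima are studied in the recent preprint \cite{Edg} as well; we have not compared its hypotheses with ours in detail. For discrete data with $\mu_3=0$, the best bound that we know is
\begin{equation}\label{eq:base}
\tau_{n,\A^{re}}\le C\big(\sqrt{\ell/n}+\ell^2/n\big),
\end{equation}
which can be deduced from \cite{W05}. Its first term is the effect of the atoms. This term is unavoidable for $U_n$ whenever $X$ is lattice, and it dominates when $\ell=o(n^{1/3})$.

In this paper we show that $T_n$ behaves differently. Let $\mu_3=0$ and let $X$ be lattice but not two-valued. Over $\A^{re}$, the term $\sqrt{\ell/n}$ is replaced by $n^{-1/2}$, and the resulting bound is of the exact order for every such law and every $p$. Over $\A^{max}$, the effect of the atoms decays like a power of $p$. Once $p$ exceeds an explicit power of $n$, and as long as $\ell=o(n^{1/2})$, the error is asymptotic to $\mu_4\ell^2/(3en)$, exactly as for data with a density. The upper bound over $\A^{re}$ and the last formula hold under one weak condition, which also covers all symmetric laws other than the Rademacher law. Some condition is needed: a non-lattice law with three atoms can make \eqref{eq:base} almost sharp. For $T_n$, lattice data can therefore be much better than non-lattice data.

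The reason is the following. At the level $x$, the fluctuation of the denominator moves the threshold for the numerator by an amount of order $x$. This averages over the lattice and damps its effect by a factor $e^{-\gamma x^2/2}$. The maximum of $p$ components lives at $x\approx\sqrt{2\ell}$, where the factor is about $p^{-\gamma}$. To use this we need the tail of $T_{n1}$ with a \emph{relative} error $o(x^4/n)$ when $x\to\infty$ and $x=o(n^{1/4})$, under four moments and without smoothness. Lemmas \ref{lem:fourier} and \ref{lem:res} supply it.

The closest one-dimensional work is that of G\"otze and van Zwet \cite{GZ}. They expanded the distribution of the self-normalized sum for the uniform law on $\{-1,0,1\}$ and found a damped oscillating term of order $n^{-1/2}$. The damping for that law is thus their observation. Their remainder is an absolute one, which is not enough for large $p$. Relative errors are studied in \cite{S99,JSW,W05,W11,SG}. We take the change of measure and a truncation argument from this literature, where the factor $m^n$ of Lemma \ref{lem:fourier} also appears. Since those results cover the Rademacher law, their remainders cannot be smaller than $(1+x)/\sqrt n$. The passage from tail ratios to lower bounds for maxima follows \cite{FK,D}.

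Section \ref{sec:main} states the results for $T_n$, and Section \ref{sec:t} those for Student's statistic. All proofs are in Section \ref{sec:pf}.

\section{Exact rates for self-normalized sums}\label{sec:main}

We work under the following condition on the law of $X$:
\begin{equation}\tag{Q}
\sup_{t\in\R}\big|\E e^{itX+isX^2}\big|<1\quad\text{for at least one } s\in\R .
\end{equation}
It fails for two-valued $X$, because $X^2$ is then an affine function of $X$. By Lemma \ref{lem:Q}, it holds for every other lattice law, for every other symmetric law, and under Cram\'er's condition on $X$. Under (Q) the covariance matrix of $(X,X^2)$ is nonsingular, so that $\mu_4-1-\mu_3^2>0$. If $X$ is lattice, we write $X\in a+h\mathbb Z$ with $h$ maximal and define the \emph{damping exponent}
$$\gamma=\frac{\pi^2(\mu_4-1-\mu_3^2)}{h^2}.$$
For non-lattice $X$ we put $\gamma=\infty$. Constants may depend on the law of $X$, but never on $n$ or $p$. Limits are taken as $n\to\infty$ with $p=p_n$. In contrast with \cite{D}, the rows are identically distributed.

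\subsection{Rate over hyper-rectangles} We first record what holds without (Q).

\begin{proposition}\label{prop:base}
(a) If $\mu_3=0$, then \eqref{eq:base} holds for all $n$ and $p$.

(b) If $X$ is lattice, $p\to\infty$ and $\ell=o(n)$, then $\rho_{n,\A^{max}}$ and $\rho_{n,\A^{abs}}$ are at least $c\sqrt{\ell/n}$ for some $c>0$ and all large $n$.
\end{proposition}

For the Rademacher law $T_n=U_n$, so the first term in \eqref{eq:base} is needed. The next theorem shows that this is the only lattice or symmetric law with $\mu_3=0$ that needs it.

\begin{theo}\label{theo:re}
Let $\mu_3=0$ and let (Q) hold. There are $c,C>0$ such that, for all large $n$ and all $p$,
$$\tau_{n,\A^{re}}\le C\min\Big\{1,\frac1{\sqrt n}+\frac{\ell^2}{n}\Big\},$$
and, if $X$ is lattice or $\ell\ge n^{1/4}$,
$$\tau_{n,\A^{re}}\ge c\min\Big\{1,\frac1{\sqrt n}+\frac{\ell^2}{n}\Big\}.$$
In particular, $\tau_{n,\A^{re}}=O(n^{-1/2})$ if and only if $\log p=O(n^{1/4})$.
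\end{theo}

\subsection{Rate for the maximum} Over $\A^{max}$ the classical rate can be beaten, and the error can be identified together with its constant.

\begin{theo}\label{theo:max}
Let $\mu_3=0$ and let (Q) hold. Suppose that $\ell=o(n^{1/2})$ and that $p\ge n^\theta$ for some fixed $\theta>1/(2\gamma)$. Then
$$\tau_{n,\A^{max}}\sim\frac{\mu_4}{3e}\,\frac{(\log p)^2}{n}.$$
\end{theo}

For non-lattice laws satisfying (Q), any $\theta>0$ is allowed. For lattice laws, a slightly stronger moment gives the whole transition from $n^{-1/2}$ to $\ell^2/n$.

\begin{theo}\label{theo:lat}
Let $X$ be lattice and not two-valued, with $\mu_3=0$ and $\E X^4\log(1+|X|)<\infty$. If $p\to\infty$ and $\ell=o(n^{1/2})$, then
$$\tau_{n,\A^{max}}\sim\sup_{u>0}\,ue^{-u}\big(A_n+B_nu^\gamma\big),\qquad A_n=\frac{\mu_4\ell^2}{3n},\qquad B_n=\frac h\pi\sqrt{\frac{2\ell}{n}}\Big(\frac{2\sqrt{\pi\ell}}{p}\Big)^{\gamma}.$$
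\end{theo}

For $p=\lceil n^\theta\rceil$, Theorem \ref{theo:lat} gives
$$\tau_{n,\A^{max}}=n^{-\min\{1/2+\theta\gamma,\,1\}+o(1)} .$$
Hence the threshold $1/(2\gamma)$ in Theorem \ref{theo:max} cannot be lowered. As an example, the uniform law on three equally spaced points has $\mu_4=h^2=3/2$ and $\gamma=\pi^2/3$. With $p=\lceil n^{0.16}\rceil$ the error for $T_n$ is already asymptotic to $\ell^2/(2en)$, whereas the error for $U_n$ is at least $c\sqrt{\ell/n}$.

One might expect non-lattice laws to do at least as well as lattice ones. This is false.

\begin{proposition}\label{prop:three}
Let $p\to\infty$, $\ell=o(n^{1/3})$ and $\epsilon_n\to0$. There is a non-lattice law with three atoms, mean $0$, variance $1$ and $\mu_3=0$ such that
$$\tau_{n,\A^{max}}\ge\epsilon_n\sqrt{\ell/n}\qquad\text{for infinitely many } n.$$
\end{proposition}

In this range $n^{-1/2}+\ell^2/n=o(\sqrt{\ell/n})$. So (Q) cannot be dropped from Theorems \ref{theo:re} and \ref{theo:max}, even for bounded non-lattice data. We do not claim that (Q) is necessary.

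\subsection{Rate for the absolute maximum of skewed data} Skewness produces an error of order $\ell^{3/2}n^{-1/2}$ over $\A^{max}$ \cite[Proposition 4.1]{D}. In two-sided problems it cancels to first order; see \cite{FHY}. For lattice data, the atoms then keep the error for $U_n$ at $c\sqrt{\ell/n}$ or more. They do not do so for $T_n$.

\begin{theo}\label{theo:abs}
Let $\mu_3\ne0$ and let (Q) hold. Suppose that $\ell=o(n^{1/3})$ and that $p\ge n^\theta$ for some fixed $\theta>1/(2\gamma)$. Then
$$\tau_{n,\A^{abs}}\sim\frac{4\mu_3^2}{9e}\,\frac{(\log p)^3}{n}.$$
\end{theo}

This covers count data. For example, a standardized Poisson variable with parameter $\nu$ has $\gamma=2\pi^2\nu$.

\section{Consequences for Student's $t$ statistic}\label{sec:t}

The vector $W_n$ of $t$ statistics has components $W_{nj}=T_{nj}\{(n-1)/(n-T_{nj}^2)\}^{1/2}$, read as $\pm\infty$ when $T_{nj}=\pm\sqrt n$. Studentization leaves the damping exponent unchanged, but it changes the smooth part of the error.

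\begin{theo}\label{theo:t}
Replace $T_n$ by $W_n$ in the definition of $\tau_{n,\A}$. Then the upper bound of Theorem \ref{theo:re} and Theorem \ref{theo:abs} remain true. If $\mu_4\ne6$, so does the rest of Theorem \ref{theo:re}. If $\mu_4\neq6$, Theorem \ref{theo:max} holds with the constant $|\mu_4-6|/(3e)$, and Theorem \ref{theo:lat} holds with $A_n=|\mu_4-6|\ell^2/(3n)$ and the same $B_n$ and $\gamma$.
\end{theo}

\section{Proofs}\label{sec:pf}

We consider one component and drop the index $j$. Thus $X_1,\dots,X_n$ are now scalar copies of $X$, and $S=\sum X_i$, $V^2=\sum X_i^2$, $T=S/V$. The sample size is always large, and $O(\cdot)$ and $o(\cdot)$ are uniform in $x$. Let $\bar\Phi=1-\Phi$ be the standard normal tail. For $x>0$ put
$$r(x)=\frac{\PP(T>x)}{\bar\Phi(x)}-1,\qquad \lambda(x)=\frac{e^{-x^2/2}}{\bar\Phi(x)},\qquad \varrho=1+\mu_3^2x^2.$$
Recall that $\lambda(x)\asymp1+x$, and that $\lambda(x)\sim\sqrt{2\pi}\,x$ as $x\to\infty$.

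Call $x>0$ \emph{admissible} if $x^4/n+|\mu_3|x^3/\sqrt n\le1$. For such $x$ define
$$b=\frac x{\sqrt n},\quad \xi_i=X_i-\frac b2X_i^2,\quad L=\sum_{i=1}^n\Big(\xi_i-\frac b2\Big),\quad R=\frac{V^2}n,\quad D=\frac{bn}2(\sqrt R-1)^2 .$$
Then $b\le n^{-1/4}$ and $S-xV=L+D$, so that
\begin{equation}\label{eq:split}
\PP(T>x)=\PP(L>0)+\PP(-D<L\le0).
\end{equation}
Let $m=\E e^{b\xi_1}$. Under $\PP^*$, let the $X_i$ be independent, each with density $e^{b\xi_i}/m$ relative to its original law. This density is bounded, and
\begin{equation}\label{eq:tilt}
d\PP/d\PP^*=m^ne^{-x^2/2}e^{-bL}.
\end{equation}
Write $g(t)=\E^*e^{it(\xi_1-b/2)}$, so that $\E^*e^{itL}=g(t)^n$.

Let $Y$ be independent of the sample, with density proportional to $(\sin(y/4)/y)^4$. It has finite variance, and its characteristic function $\chi$ vanishes outside $[-1,1]$. For a sufficiently small constant $t_0>0$ and a cut-off $\Lambda\ge t_0$, put
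$$J=\sqrt n\int_{-\Lambda}^{\Lambda}|g(t)|^{\lfloor n/2\rfloor}dt,\qquad
\Theta(x)=\frac1{2\pi}\int_{t_0<|t|\le\Lambda}\frac{g(t)^n\chi(t/\Lambda)}{b+it}\,dt .$$

We use two known results. The first is Esseen's inequality \cite[Chapter 1]{P}: for any random variable $\Xi$, any $\Lambda>0$ and any interval $I$,
\begin{equation}\label{eq:esseen}
\PP(\Xi\in I)\le C\big(|I|+\Lambda^{-1}\big)\int_{-\Lambda}^\Lambda|\E e^{it\Xi}|\,dt .
\end{equation}
The second is that $T_{n1}$ and $W_{n1}$ are within $O(n^{-1/2})$ of the standard normal law in Kolmogorov distance when $\E|X|^3<\infty$ \cite{BG}.

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:Q}
Suppose that $X$ is not two-valued. Then (Q) holds if $X$ is lattice, or is symmetric, or satisfies Cram\'er's condition.
\end{lem}

\begin{proof}
Write $\varphi(t,s)=\E e^{itX+isX^2}$. In the lattice case take three atoms $z_j=a+hk_j$. Put $c_1=k_2-k_3$, $c_2=k_3-k_1$ and $c_3=k_1-k_2$. Then $\sum c_j=\sum c_jz_j=0$, while $\sum c_jz_j^2\ne0$. Choose $s$ with $s\sum c_jz_j^2=\pi$. If $|\varphi(t,s)|\to1$ along some sequence of values of $t$, the differences of the three phases $tz_j+sz_j^2$ tend to $0$ modulo $2\pi$. This contradicts $\sum c_j(tz_j+sz_j^2)=\pi$.

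If $X$ is symmetric and $X'$ is an independent copy, then
$$|\varphi(t,s)|^2=\E\big[\cos t(X-X')\cos s(X^2-X'^2)\big]\le\E\big|\cos s(X^2-X'^2)\big|.$$
Since $X^2$ is not constant, the right side is less than $1$ for $s=1$ or for $s=\sqrt2$.

Finally, $(X,X^2)$ has a nonsingular covariance matrix. Hence there is $\delta>0$ with $|\varphi(t,s)|\le1-c(t^2+s^2)$ for $|t|,|s|\le\delta$. For $|t|\ge\delta$ we use $|\varphi(t,s)|\le|\varphi(t,0)|+|s|$. Under Cram\'er's condition, every small $s\neq0$ therefore satisfies (Q).
\end{proof}

\begin{lem}\label{lem:fourier}
There is a function $q$, not depending on the law of $X$, with $|q(x)|\le C(1+x)$, such that for all admissible $x$ and all $\Lambda\ge t_0$,
\begin{align}
n\log m&=-\frac{\mu_3x^3}{3\sqrt n}-\Big(\frac{\mu_4}{12}+o(1)\Big)\frac{x^4}n,\label{eq:m}\\
1+r(x)&=m^n\bigg\{1+\lambda(x)\bigg[\frac{\mu_3q(x)}{\sqrt n}+\Theta(x)+O\Big(\frac{\varrho(1+x)^2}{n}+\frac{(\varrho b+\Lambda^{-1})J}{\sqrt n}\Big)\bigg]\bigg\}.\label{eq:main}
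\end{align}
In particular, if $\mu_3=0$, then
\begin{equation}\label{eq:crude}
|r(x)|\le C\big((1+x)n^{-1/2}+x^4/n\big),\qquad 0<x\le n^{1/4}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: moments under $\PP^*$.} Let $y=bX_1$ and $w=y-y^2/2=b\xi_1$. Uniformly in $y\in\R$,
\begin{gather*}
e^w=1+y-\frac{y^3}3-\frac{y^4}{12}+O\big(y^4\min\{1,|y|\}\big),\qquad we^w=y+\frac{y^2}2-\frac{y^3}2+O(y^4),\\
w^2e^w=y^2+O(y^4),\qquad w^3e^w=y^3+O(y^4),\qquad w^4e^w=O(y^4).
\end{gather*}
The first expansion and dominated convergence give \eqref{eq:m}. In particular $m^n\asymp1$. By the other expansions, $\xi_1-b/2$ has a bounded fourth moment under $\PP^*$, and its first three cumulants are
$$-\mu_3b^2/2+O(b^3),\qquad 1+O(b^2),\qquad \mu_3+O(b).$$
Hence, if $t_0$ is small and $|v|\le t_0\sqrt n$, we have $g(v/\sqrt n)^n=e^{-v^2/2+\Delta}$, where
\begin{equation}\label{eq:Delta}
\Delta=-\frac{i\mu_3(3x^2v+v^3)}{6\sqrt n}+O\Big(\frac{|v|(x+|v|)^3}{n}\Big),\qquad \operatorname{Re}\Delta\le \frac{v^2}4 .
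\end{equation}

\emph{Step 2: the first term in \eqref{eq:split}.} Let $H(z)=e^{-bz}I(z>0)$. By \eqref{eq:tilt}, $\PP(L>0)=m^ne^{-x^2/2}\E^*H(L)$. The function $H$ has total variation $2$. So \eqref{eq:esseen} gives
$$\E^*|H(L+\delta)-H(L)|\le C(|\delta|+\Lambda^{-1})J/\sqrt n,\qquad\delta\in\R.$$
Take $\delta=Y/\Lambda$ and apply Fourier inversion to the density of $L+Y/\Lambda$. This yields
$$\E^*H(L)=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}\frac{g(t)^n\chi(t/\Lambda)}{b+it}\,dt+O\Big(\frac J{\Lambda\sqrt n}\Big).$$
The range $|t|>t_0$ contributes $\Theta(x)$. On the remaining range put $t=v/\sqrt n$, so that $dt/(b+it)=dv/(x+iv)$. Since $|\chi(t)-1|\le Ct^2$, deleting $\chi$ costs $O(1/n)$. By \eqref{eq:Delta} and the bound $|e^\Delta-1-\Delta|\le|\Delta|^2e^{v^2/4}$,
$$\Big|g\Big(\frac v{\sqrt n}\Big)^n-e^{-v^2/2}\Big(1-\frac{i\mu_3(3x^2v+v^3)}{6\sqrt n}\Big)\Big|\le\frac{C\varrho(1+x)^3}{n}|v|(1+|v|)^7e^{-v^2/4}.$$
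Moreover,
$$\frac{|v|}{|x+iv|}\le\frac{2(1+|v|)}{1+x},\qquad \frac1{2\pi}\int_\R\frac{e^{-v^2/2}}{x+iv}\,dv=\frac1{\lambda(x)} .$$
Extending the Gaussian integrals to $\R$ costs an exponentially small amount. Therefore
\begin{equation}\label{eq:linear}
\E^*H(L)=\frac1{\lambda(x)}+\frac{\mu_3q(x)}{\sqrt n}+\Theta(x)+O\Big(\frac{\varrho(1+x)^2}n+\frac J{\Lambda\sqrt n}\Big),
\end{equation}
where
$$q(x)=-\frac1{12\pi}\int_\R\frac{i(3x^2v+v^3)}{x+iv}e^{-v^2/2}dv=O(1+x).$$

\emph{Step 3: the second term in \eqref{eq:split}.} For $s\in\{-1/2,0,1/4\}$, Taylor's formula gives
$$\E e^{w+sy^2}=1+sb^2+O(|\mu_3|b^3+b^4),\qquad \E X_1^2e^{w+sy^2}=1+O(|\mu_3|b+b^2),$$
and $\E X_1^4e^{w+sy^2}=O(1)$. Note that $x^2(R-1)=\sum(b^2X_i^2-b^2)$. Tilt each observation by $e^{w+sy^2}$. The total normalizing factor is $\exp\{O(n|\mu_3|b^3+nb^4)\}=O(1)$. Adding the variance and the squared bias of $R$ under this tilt, we get
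\begin{equation}\label{eq:R}
\E^*\big[(R-1)^2e^{sx^2(R-1)}\big]\le C(n^{-1}+\mu_3^2b^2+b^4)\le C\varrho/n .
\end{equation}
Let $E_1,E_2,E_3$ be the intersections of $\{-D<L\le0\}$ with $\{bD\le1\}$, $\{bD>1,R\le9\}$ and $\{R>9\}$ respectively.

\emph{Bound on $\PP(E_1)$.} Divide the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $R_1,R_2$ be the averages of $X_i^2$ over the two parts. Then $D\le bn\max_k(R_k-1)^2$, and $\E^*(R_k-1)^2\le C\varrho/n$ as in \eqref{eq:R}. Condition on the $k$th part and apply \eqref{eq:esseen} to the sum over the other part. Since $e^{-bL}\le e$ on $E_1$,
$$e^{x^2/2}\PP(E_1)\le C\sum_{k=1}^2\PP^*\big(|L|\le bn(R_k-1)^2\big)\le C(\varrho b+\Lambda^{-1})\frac J{\sqrt n}.$$

\emph{Bound on $\PP(E_2)$.} We have
$$bD=\frac{x^2(R-1)}2\cdot\frac{\sqrt R-1}{\sqrt R+1}.$$
So on $E_2$,
$$e^{-bL}\le bD\,e^{bD}\le x^2(R-1)^2\big(e^{x^2(R-1)/4}+e^{-x^2(R-1)/2}\big).$$
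By \eqref{eq:tilt} and \eqref{eq:R}, $e^{x^2/2}\PP(E_2)\le C\varrho x^2/n$.

\emph{Bound on $\PP(E_3)$.} Put $y_i=bX_i$, $\bar y_i=y_iI(|y_i|\le1)$ and $N=\#\{i:|y_i|>1\}$. On $E_3$ we have $T>x$, and the Cauchy--Schwarz inequality gives
$$x^2\sqrt R<\sum y_i\le\sum\bar y_i+x\sqrt{NR}.$$
Hence $N>x^2/4$ or $\sum\bar y_i>3x^2/2$. Let $k=\lfloor x^2/4\rfloor+1$. Since $n\PP(|y_1|>1)\le\mu_4x^4/n\le\mu_4$,
$$\PP(N\ge k)\le\frac{x^4}n\frac{\mu_4^k}{k!}\le\frac Cn e^{-x^2/2}.$$
Next, $\E e^{\bar y_1}=1+b^2/2+O(b^3)\le e^{b^2}$ and $\E X_1^2e^{\bar y_1}=1+O(b)$. Tilting by $e^{\bar y_i}$, we obtain
$$\PP\Big(\sum\bar y_i>\frac{3x^2}2,\ R>9\Big)\le e^{-3x^2/2}\,\E\big[(R-1)^2e^{\sum\bar y_i}\big]\le Ce^{-x^2/2}(n^{-1}+b^2).$$
Thus $e^{x^2/2}\PP(E_3)\le C(1+x)^2/n$.

These three bounds, \eqref{eq:split} and \eqref{eq:linear} prove \eqref{eq:main}. For \eqref{eq:crude} take $\Lambda=t_0$. Then $\Theta=0$, and $J\le C$ by \eqref{eq:Delta}.
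\end{proof}

\begin{lem}\label{lem:res}
Let (Q) hold. There is $s_0>0$ such that the following statements hold with $\Lambda=s_0/b$, for admissible $x\ge1$.

(a) $J\le C$, and $|\Theta(x)|\le C_\beta\, n^{-1/2}e^{-\beta x^2/2}$ for each fixed $\beta\in(0,\gamma)$.

(b) If $X$ is lattice and $\mu_3=0$, then uniformly for $x$ in bounded sets,
\begin{equation}\label{eq:wave}
\Theta(x)=\frac{h\,e^{-\gamma x^2/2}}{\pi\sqrt{2\pi n}}\Big[\sin\frac{2\pi(an-x\sqrt n)}h+o(1)+O\big(e^{-\gamma x^2/2}\big)\Big]+O\Big(\frac1n\Big).
\end{equation}
The constants in $O(\cdot)$ do not depend on the bounded set. If also $\E X^4\log(1+|X|)<\infty$, then \eqref{eq:wave} is uniform in $1\le x\le n^{1/4}$.
\end{lem}

\begin{proof}
\emph{Step 1: a bound at all frequencies up to $\Lambda$.} Let $X'$ be an independent copy of $X$, and define
$$\Psi(t,s)=\Big(\E\Big[\big|1-e^{it(X-X')+is(X^2-X'^2)}\big|^2;\ |X|,|X'|\le K\Big]\Big)^{1/2},\qquad d(s)=\inf_{t\in\R}\Psi(t,s).$$
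Without the truncation, $\Psi^2$ would equal $2-2|\E e^{itX+isX^2}|^2$. The truncation changes this by at most $8\PP(|X|>K)$. So by (Q) we can fix $K$ and $s_1>0$ with $d(s_1)>0$.

By Minkowski's inequality $\Psi$ is subadditive on $\R^2$. It is even, and $\Psi(0,s)\le K^2|s|$. Hence $d$ is even and subadditive, and for $s>0$,
$$d(s_1)\le\lfloor s_1/s\rfloor\, d(s)+K^2s .$$
With $s_0=d(s_1)/(2K^2)$ we conclude that, for all $t$ and all $|s|\le s_0$,
$$\Psi(t,s)\ge c|s|,\qquad \Psi(t,0)\le\Psi(t,s)+K^2|s|\le C\Psi(t,s).$$
The density $e^{b\xi_1}/m$ is at least $1/2$ on $\{|X_1|\le K\}$. Therefore $1-|g(t)|^2\ge\Psi(t,-bt/2)^2/8$, and
\begin{equation}\label{eq:damp}
|g(t)|\le\exp\big\{-c\Psi(t,0)^2-cb^2t^2\big\},\qquad |t|\le\Lambda .
\end{equation}

We also have $\Psi(t,0)\ge c|t|$ for $|t|\le1/K$. Let $I$ be a closed interval of length $1/K$, and let $t_I$ minimize $\Psi(\cdot,0)$ on $I$. For $t\in I$,
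$$c|t-t_I|\le\Psi(t-t_I,0)\le2\Psi(t,0).$$
Hence $\int_Ie^{-cn\Psi(t,0)^2}dt\le C/\sqrt n$, uniformly in $I$. As $nb^2=x^2\ge1$, summing \eqref{eq:damp} over such intervals gives
\begin{equation}\label{eq:far}
\int_{M\le|t|\le\Lambda}|g(t)|^{\lfloor n/2\rfloor}dt\le\frac C{\sqrt n}\sum_{j\ge0}e^{-cx^2(M+j/K)^2}\le\frac{C}{\sqrt n}e^{-cM^2x^2}
\end{equation}
for every $M\ge0$, with constants independent of $M$. The case $M=0$ shows that $J\le C$.

\emph{Step 2: bounded frequencies.} Fix $M$ so large that $cM^2\ge\beta$ in \eqref{eq:far}. Uniformly on $[-M,M]$, $g(t)\to\E e^{itX}$. If $X$ is non-lattice, the range $t_0\le|t|\le M$ thus contributes $O(e^{-c'n})$ to $\Theta$, with $c'>0$ depending on $M$. Since $x^2\le\sqrt n$, this proves (a) in that case.

Let $X$ be lattice and $\omega=2\pi/h$. We may assume that $t_0<\omega/2$, that $cM^2\ge\gamma$, and that $M$ is an odd multiple of $\omega/2$. Fix a small $\epsilon>0$. Up to an exponentially small error, it suffices to consider
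$$t=k\omega+v/\sqrt n,\qquad |v|\le\epsilon\sqrt n,\qquad k\in\mathbb Z,\quad 0<|k|\omega<M .$$
We have $L=S-x\sqrt n-\frac x2\sqrt n(R-1)$ and $e^{ik\omega S}=e^{ik\omega an}$. Put $z=(v,-k\omega x/2)$ and $\zeta=(\xi_1-b/2,\ X_1^2-1)$. Then
$$g(t)^n=e^{ik\omega(an-x\sqrt n)}\big(\E^*e^{i\langle z,\zeta\rangle/\sqrt n}\big)^n .$$
Let $\Sigma$ be the covariance matrix of $(X,X^2)$, and let
$$\eta(\delta)=\E\big[(1+X^4)\min\{1,\delta(1+X^2)\}\big].$$
Then $\eta(\delta)\to0$ as $\delta\to0$, $\eta(\delta)\ge\delta$ for $\delta\le1$, and $\eta(C\delta)\le C\eta(\delta)$ for $C\ge1$. We have
$$|\zeta-(X_1,X_1^2-1)|\le b(1+X_1^2),\qquad |e^{b\xi_1}/m-1|\le C\min\{1,b(1+|X_1|)\}.$$
So the covariance matrix of $\zeta$ under $\PP^*$ is $\Sigma+O(\eta(b))$. Centre $\zeta$ and use $|e^{iy}-1-iy+y^2/2|\le y^2\min\{1,|y|\}$. Since $cb\le|z|/\sqrt n\le\epsilon+Mb$, we obtain
\begin{equation}\label{eq:local}
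g(t)^n=\exp\Big\{ik\omega(an-x\sqrt n)+i\sqrt n\langle z,\E^*\zeta\rangle-\tfrac12\langle z,\Sigma z\rangle+O\big(|z|^2\eta(|z|/\sqrt n)\big)\Big\}.
\end{equation}
Here
$$\langle z,\Sigma z\rangle=(v-\mu_3k\omega x/2)^2+\gamma k^2x^2 .$$
As $\Sigma$ is positive definite, a small enough $\epsilon$ ensures that $|g(t)|^n\le\exp\{-\beta\langle z,\Sigma z\rangle/(2\gamma)\}$. Thus the $k$th neighbourhood contributes at most $Cn^{-1/2}e^{-\beta k^2x^2/2}$ to $|\Theta|$. This completes the proof of (a).

\emph{Step 3: the leading oscillation.} Let $\mu_3=0$ and take $\beta=\gamma/2$ in Step 2. Everything except the neighbourhoods with $k=\pm1$ then contributes $O(n^{-1/2}e^{-\gamma x^2})$. Choose $w_n\to\infty$ with
\begin{equation}\label{eq:wn}
w_n^2=O(\log n),\qquad w_n^2\,\eta(w_n/\sqrt n)\to0 ,
\end{equation}
and let $x\le w_n$ and $k=\pm1$. By the proof of Lemma \ref{lem:fourier}, $\E^*\zeta=O(b^2)$.

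If $|v|\le w_n$, the second and the last terms in the exponent of \eqref{eq:local} are $o(1)$, and $\chi(t/\Lambda)/(b+it)=(1+o(1))/(ik\omega)$. If $|v|>w_n$, then $|z|\le C|v|$, so that $|g(t)|^n\le e^{-\gamma x^2/2-v^2/4}$ for small $\epsilon$. The neighbourhood therefore contributes
$$\frac{e^{-\gamma x^2/2}}{\sqrt{2\pi n}}\Big(\frac{e^{ik\omega(an-x\sqrt n)}}{ik\omega}+o(1)\Big).$$
Adding the terms $k=1$ and $k=-1$ gives \eqref{eq:wave} for $x\le w_n$.

Finally, $\min\{1,\delta y\}\log(1/\delta)\le1+\log y$ for $y\ge1$ and $0<\delta<1$. Under the logarithmic moment condition, dominated convergence gives $\eta(\delta)=o(1/\log(1/\delta))$. Then $w_n^2=(2/\gamma)\log n$ satisfies \eqref{eq:wn}. For $x>w_n$, both $\Theta(x)$ and the first term on the right of \eqref{eq:wave} are $O(1/n)$, by (a) with $\beta=\gamma/2$.
\end{proof}

The last two lemmas carry tail estimates over to dimension $p$. The first uses the telescoping of products employed in \cite{D}.

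\begin{lem}\label{lem:rect}
Suppose that $|\PP(\pm T>x)-\bar\Phi(x)|\le\delta(\bar\Phi(x)+1/p)$ for all $x>0$ and both signs. Then $\tau_{n,\A^{re}}\le C\delta$.
\end{lem}

\begin{proof}
We may assume that $\delta\le1/2$. By taking limits and complements, the hypothesis extends to all real $x$. For closed intervals $I_1,\dots,I_p$, put $u_j=\PP(Z_1\notin I_j)$, $u_j'=\PP(T\notin I_j)$ and $u=\sum u_j$. Then $|u_j-u_j'|\le\delta(u_j+2/p)$, and so $\min\{u_j,u'_j\}\ge u_j/2-1/p$. Hence
$$\Big|\prod_j(1-u_j')-\prod_j(1-u_j)\Big|\le\sum_k|u_k-u_k'|\prod_{j\ne k}e^{-\min\{u_j,u_j'\}}\le\delta(u+2)e^{(3-u)/2}\le C\delta .\qedhere$$
\end{proof}

\begin{lem}\label{lem:max}
Let $p\to\infty$ and $x^*=(2\log pn)^{1/2}$. Let $G$ be the distribution function of $Z_1$ or of $|Z_1|$, and let $F=F_n$ be distribution functions with $\sup|F-G|=O(n^{-1/2})$. Put $\tilde r=(1-F)/(1-G)-1$ and $u=u(x)=p(1-G(x))$. Suppose that $\tilde r\to0$ uniformly on $[1,x^*]$, and that on this interval
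$$|\tilde r(x)|\le C\big(x^k/n+xn^{-1/2}e^{-\beta x^2/2}\big)$$
for some fixed $k,\beta>0$. Let $a_n=\ell^{k/2}/n+n^{-1/2}\ell^{(1+\beta)/2}p^{-\beta}$ and $\mathcal I_K=\{x:1/K\le u(x)\le K\}$. Then
$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1{a_n}\Big|\sup_{x\in\R}|F^p-G^p|-\sup_{x\in\mathcal I_K}ue^{-u}|\tilde r|\Big|=0 .$$
\end{lem}

\begin{proof}
For $x\le1$, $|F^p-G^p|\le Cp\,(0.9)^{p-1}n^{-1/2}=o(a_n)$. For $x\ge x^*$, monotonicity gives $|F^p-G^p|\le2u(x^*)\le2/n=o(a_n)$.

On $[1,x^*]$ we have $x^2\le2\ell(1+|\log u|)$ and $e^{-x^2/2}\le Cxu/p$. Hence
$$|\tilde r|\le Ca_n(1+|\log u|)^C(1+u)^\beta .$$
By the mean value theorem, $|F^p-G^p|\le ue^{-u/4}|\tilde r|$ on this interval. Outside $\mathcal I_K$, this is at most $a_n$ times a constant that tends to $0$ as $K\to\infty$. For fixed $K$ and large $n$ we have $\mathcal I_K\subset[1,x^*]$, and there the mean value theorem gives $|F^p-G^p|=(1+o(1))ue^{-u}|\tilde r|$.
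\end{proof}

Note that $x\sim\sqrt{2\ell}$ uniformly on $\mathcal I_K$.

\subsection{Proofs of the main results}

All our hypotheses, and the value of $\gamma$, are unchanged when $X$ is replaced by $-X$. If $\mu_3=0$ and (Q) holds, Lemmas \ref{lem:fourier} and \ref{lem:res} give
\begin{equation}\label{eq:r0}
r(x)=m^n-1+m^n\lambda(x)\Theta(x)+O(x^3/n),\qquad 1\le x\le n^{1/4}.
\end{equation}
If also $\ell=o(n^{1/2})$, then $x^*=o(n^{1/4})$, and uniformly on $[1,x^*]$,
\begin{equation}\label{eq:r}
r(x)=-\Big(\frac{\mu_4}{12}+o(1)\Big)\frac{x^4}n+(1+o(1))\lambda(x)\Theta(x)+O\Big(\frac{x^3}n\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:max}]
Choose $\beta<\gamma$ with $\theta\beta>1/2$. By \eqref{eq:r} and Lemma \ref{lem:res}(a), Lemma \ref{lem:max} applies to the law of $T$ with $k=4$. The second term of $a_n$ is $o(1/n)$. On $\mathcal I_K$ we thus have $\lambda\Theta=o(1/n)$ and $r(x)\sim-\mu_4\ell^2/(3n)$. The maximum of $ue^{-u}$ is $1/e$, and the theorem follows.
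\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lat}]
Condition (Q) holds by Lemma \ref{lem:Q}. By \eqref{eq:r} and \eqref{eq:wave}, Lemma \ref{lem:max} applies with $k=4$ and $\beta=\gamma$, and $a_n\asymp A_n+B_n$. On $\mathcal I_K$ we have $\lambda(x)\sim2\sqrt{\pi\ell}$ and $e^{-x^2/2}=\lambda(x)u/p$. Hence
$$r(x)=-A_n+B_nu^\gamma\sin\frac{2\pi(an-x\sqrt n)}h+o(a_n).$$
The sine takes the value $-1$ in every closed interval of length $h/\sqrt n$, and over such an interval $u$ changes by a factor $1+o(1)$. Therefore
$$\sup_{x\in\mathcal I_K}ue^{-u}|r(x)|=\sup_{1/K\le u\le K}ue^{-u}(A_n+B_nu^\gamma)+o(a_n).$$
The supremum on the right is at least $(A_n+B_n)/e$. Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:re}]
\emph{Upper bound.} We may assume that $x^*\le n^{1/4}$, since otherwise $\ell^2\ge cn$. Use \eqref{eq:crude} for $x\le1$, and \eqref{eq:r0} with Lemma \ref{lem:res}(a) for $x\ge1$. This gives
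$$|r(x)|\le C\big(n^{-1/2}+x^4/n\big),\qquad 0<x\le x^* .$$
By separating the cases $x^2\le4\ell$ and $x^2>4\ell$, we see that
\begin{equation}\label{eq:poly}
(1+x)^k\bar\Phi(x)\le C\ell^{k/2}\big(\bar\Phi(x)+1/p\big),\qquad k=1,4 .
\end{equation}
For $x>x^*$, both $\PP(T>x)$ and $\bar\Phi(x)$ are at most $C\bar\Phi(x^*)\le C/(pn)$. The same bounds hold for $-T$. So Lemma \ref{lem:rect} applies with $\delta=C(n^{-1/2}+\ell^2/n)$.

\emph{Lower bound for $\ell\ge n^{1/4}$.} There is $c_0>0$ such that $\tau_{n,\A^{max}}\ge\mu_4\ell^2/(6en)$ whenever $n$ is large and $n^{1/4}\le\ell\le c_0\sqrt n$. Otherwise the inequality would fail along a sequence with $n\to\infty$ and $n^{1/4}\le\ell=o(\sqrt n)$, contrary to Theorem \ref{theo:max}. Larger values of $p$ are covered because $\tau_{n,\A^{re}}$ is nondecreasing in $p$.

\emph{Lower bound for lattice $X$.} It remains to show that $\tau_{n,\A^{re}}\ge c/\sqrt n$. Fix $x_0\ge1$ so large that the term $O(e^{-\gamma x^2/2})$ in \eqref{eq:wave} has modulus at most $1/2$ for $x\ge x_0$. Choose $x\in[x_0,x_0+h/\sqrt n]$ at which the sine equals $1$. By \eqref{eq:r0}, $r(x)\ge c/\sqrt n$. Now use the rectangle $(-\infty,x]\times\R^{p-1}$.
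\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:abs}]
Here $x^*=o(n^{1/6})$. Let the subscripts $\pm$ refer to $\pm X$, and choose $\beta<\gamma$ with $\theta\beta>1/2$. On $[1,x^*]$, Lemmas \ref{lem:fourier} and \ref{lem:res}(a) give
$$1+r_\pm(x)=\exp\Big(\mp\frac{\mu_3x^3}{3\sqrt n}\Big)\Big\{1\pm\frac{\mu_3\lambda(x)q(x)}{\sqrt n}+O\Big(\frac{x^5}n+\frac{xe^{-\beta x^2/2}}{\sqrt n}\Big)\Big\}.$$
The relative error for the tail of $|T|$ is $\tilde r=(r_++r_-)/2$. Since $\lambda q=O(x^2)$,
$$\tilde r(x)=\cosh\Big(\frac{\mu_3x^3}{3\sqrt n}\Big)-1+O\Big(\frac{x^5}n+\frac{xe^{-\beta x^2/2}}{\sqrt n}\Big).$$
So Lemma \ref{lem:max} applies with $k=6$. On $\mathcal I_K$ we have $\tilde r\sim\mu_3^2x^6/(18n)\sim4\mu_3^2\ell^3/(9n)$. We conclude as in Theorem \ref{theo:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:t}]
For $x>0$ we have Efron's identity \cite{E}
$$\{\pm W_{n1}>x\}=\{\pm T>x_1\},\qquad x_1=x\Big(\frac n{n+x^2-1}\Big)^{1/2}.$$
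The point $x_1$ lies between $1$ and $x$. For $x\le n^{1/4}$,
$$x-x_1=\frac{x^3-x}{2n}+O\Big(\frac{(1+x)^5}{n^2}\Big).$$
The normal hazard rate is $x+O(1/(1+x))$. So the relative error $r^W$ for the tail of $W_{n1}$ satisfies
$$1+r^W(x)=\big(1+r(x_1)\big)\exp\Big\{\frac{x^4}{2n}+O\Big(\frac{(1+x)^2}n\Big)\Big\}.$$
Also $x^2-x_1^2=O((1+x)^4/n)$. Hence $|r^W(x)|\le C(n^{-1/2}+x^4/n)$ in the setting of Theorem \ref{theo:re}. Formula \eqref{eq:r} holds for $r^W$ with $\mu_4/12$ replaced by $(\mu_4-6)/12$ and $\Theta(x)$ replaced by $\Theta(x_1)$. In its range, $e^{-\beta x_1^2/2}\sim e^{-\beta x^2/2}$ for every fixed $\beta$, and $dx_1/dx\to1$. So the sine still takes the values $\pm1$ in every interval of length $2h/\sqrt n$. In the proof of Theorem \ref{theo:abs}, the new factor is absorbed by $O(x^5/n)$. With these changes the four preceding proofs apply to $W_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:base}]
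For (a), repeat the proof of the upper bound in Theorem \ref{theo:re}, using \eqref{eq:crude} on all of $(0,x^*]$ and both cases of \eqref{eq:poly}.

For (b), let $G$ be as in Lemma \ref{lem:max} and define $x_p$ by $p(1-G(x_p))=1$. Since $p\to\infty$ and $\ell=o(n)$,
\begin{equation}\label{eq:dens}
(G^p)'(x)\sim\sqrt{2\ell}/e\qquad\text{uniformly for } x=x_p+O(n^{-1/2}).
\end{equation}
The interval $[x_p,x_p+h/\sqrt n]$ contains at most four possible values of $\pm U_{n1}$. So it contains an open interval of length $h/(5\sqrt n)$ that is free of them. This interval has probability $0$ for the maximum, or absolute maximum, of $U_n$. Under $G^p$ its probability is at least $c\sqrt{\ell/n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
For $\alpha\in(0,1)$, let $X$ take the values $-1,\alpha,2$ with probabilities proportional to
$$2\alpha(4-\alpha^2),\qquad 6,\qquad \alpha(1-\alpha^2).$$
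Then $\E X=\E X^3=0$. Write $\sigma^2=\E X^2$. Since $T_n$ is scale invariant, we need not standardize. Let $\mathcal O_N$ be the set of $\alpha$ for which $\tau_{n,\A^{max}}>\epsilon_n\sqrt{\ell/n}$ for some $n\ge N$. For fixed $n$, the law of $\max_jT_{nj}$ is weakly continuous in $\alpha$, so $\mathcal O_N$ is open. We show that it is dense. By Baire's theorem, $\bigcap_N\mathcal O_N$ then contains an irrational $\alpha$, and the corresponding law is non-lattice.

Fix a non-degenerate compact interval $I\subset(0,1)$, and a rational $k/j$ with $j\ge1$ in the interior of $(I+1)/3$. Constants below may depend on $I$ and $j$. Let $p\bar\Phi(x)=1$ and $b=x/(\sigma\sqrt n)$, and put $\xi(z)=z-bz^2/2$. The ratio
$$\frac{\xi(\alpha)-\xi(-1)}{\xi(2)-\xi(-1)}$$
is continuous in $\alpha$ and tends to $(\alpha+1)/3$ uniformly on $I$. So for every large $n$ it equals $k/j$ at some $\alpha_n\in I$. We use this value of $\alpha$.

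As before, $S-xV=L+D$, where now
$$L=\sum_{i=1}^n\xi(X_i)-\frac{nb\sigma^2}2,\qquad D=\frac b2(V-\sigma\sqrt n)^2 .$$
By the choice of $\alpha_n$, we have $L\in l_0+d\,\mathbb Z$, where $d=(\xi(2)-\xi(-1))/j\to3/j$ and $l_0\in[0,d)$ is non-random. On the event $\{D\le d/10\}$ we have $V/(\sigma\sqrt n)=1+o(1)$, and so
$$\sigma\sqrt n\,(T-x)=(L+D)(1+o(1)).$$
On this event, $T$ therefore avoids the interval
$$I_n=x+(\sigma\sqrt n)^{-1}\big(l_0+d/4,\ l_0+3d/4\big].$$
If $D>d/10$, then $(V^2-n\sigma^2)^2\ge cn/b$. By Hoeffding's inequality and $\ell=o(n^{1/3})$,
$$\PP\big(\max\{T_{n1},\dots,T_{np}\}\in I_n\big)\le p\,\PP(D>d/10)\le2p\,e^{-c\sqrt{n/\ell}}=o(1/n).$$
By \eqref{eq:dens}, the Gaussian maximum lies in $I_n$ with probability at least $c\sqrt{\ell/n}$. Hence $\tau_{n,\A^{max}}\ge c\sqrt{\ell/n}$ at $\alpha=\alpha_n$. Since $\epsilon_n\to0$, we have $\alpha_n\in\mathcal O_N\cap I$ for large $n$, as required.
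\end{proof}

\end{document}
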